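\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\hol}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ma}{\bm{A}}
\newcommand{\oa}{\overline{\bm{A}}}
\newcommand{\mb}{\bm{B}}
\newcommand{\mi}{\bm{I}}
\newcommand{\mj}{\bm{J}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\vth}{\hat{\bm{\theta}}}
\newcommand{\vp}{\bm{\phi}}
\newcommand{\vo}{\bm{\omega}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{Stochastic Trace Optimization\\ Based on Chaining without Partitions}
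\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saibaba and Ipsen bounded the backward error that arises when the trace of a
parameter dependent matrix is minimized through Hutchinson's estimator. Their
main results are two generic chaining theorems: one with a subgaussian tail,
proved with nets, and one with a mixed tail, proved by intersecting sequences
of partitions. We derive both, with their stated constants, from one short
argument that uses no partitions. Each point of our chain minimizes a weighted
sum of distances to four net points, and this minimality bounds the length of
the chain. The resulting bounds are stronger: the offdiagonal mass disappears,
and the Talagrand functionals for partitions give way to the smaller ones for
nets. We also give short proofs of the epsilon net bounds, one of which needs
larger constants than originally stated.
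\end{abstract}

\section{Introduction}
The purpose of this note is to simplify the error analysis of stochastic trace
optimization. Given symmetric matrices $\ma(\vt)\in\real^{m\times m}$ indexed
by a compact set $\Theta\subset\real^K$, and independent Rademacher vectors
$\vo_1,\dots,\vo_N\in\real^m$, let
\[
F(\vt)\equiv\trace(\ma(\vt)),\qquad
\hat F(\vt)\equiv\frac1N\sum_{i=1}^N\vo_i^T\ma(\vt)\vo_i .
\]
One wants a minimizer $\vt^*$ of $F$, but computes a minimizer $\vth$ of
$\hat F$. Saibaba and Ipsen \cite{SI} determined sampling amounts $N$ for which
the backward error $F(\vth)-F(\vt^*)$ is small with high probability. Their main
theorems \cite[Sections 5.1 and 5.2]{SI} measure the size of $\Theta$ by
Talagrand functionals.

The difficulty lies in the mixed tail. It involves the Frobenius norm and the
two-norm, each with its own sequence of nets, and a chain that is short in one
norm can be long in the other.

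\subsection{Related work}
The standard remedy is due to Talagrand \cite{T01}, \cite[Theorem 1.2.7]{T05}.
One replaces nets by nested partitions, intersects the partitions for the two
metrics, shifts the levels to restore admissibility, and selects a point from
every cell. This is the route taken in \cite{SI}. It is also the route of
Dirksen \cite[Theorem 3.5]{D}, who then returns to nets through the equivalence
of the two kinds of functionals. Hu and Simchi-Levi \cite{HS} start from nets,
but again pass to a nested common refinement with a level shift. The bounds in
\cite{D,HS} have a better dependence on the failure probability than those in
\cite{SI} and here, but unspecified constants.

We keep from \cite{T05} the telescoping sum and the union bound over levels.
The use of minimizers as multiscale approximations appears, with a different
objective function and for the purpose of estimating the functionals, in
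van Handel's interpolation method \cite{vH}. For a single matrix, \cite{SI}
quotes a tail bound of Cortinovis and Kressner \cite{CK}. We prove the bound
that we need by combining the Gaussian replacement of Ziemann \cite{Z} with the
computation of Laurent and Massart \cite{LM}. Comparing $\vth$ directly with
$\vt^*$ is standard in learning theory and stochastic optimization \cite{KSH}.

\subsection{Contributions}
\begin{itemize}
\item We build the chain directly from the two sequences of nets. Every point of
the chain belongs to two links, and we place it where its contribution to these
two links is smallest. To our knowledge this choice is new. It makes partitions
unnecessary, and one proof covers both tails.
\item The entire proof consists of inequality (\ref{e_basic}),
Lemma~\ref{l_tail} and Theorem~\ref{t_chain}. The only concentration result
quoted without proof is Hoeffding's inequality, and the mixed tail does not
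need it.
\end{itemize}

\subsection{Main results}
Let $0<\delta<1$ and $v\equiv\ln(256/\delta)$. The functionals $\gamma_\beta$
are defined in Section~\ref{s_chain}, and the metrics $d_\xi$ in
Section~\ref{s_ass}.
\begin{itemize}
\item Each of the following bounds holds with probability at least $1-\delta$
(Theorem~\ref{t_chain}):
\begin{align}
F(\vth)-F(\vt^*)&\le\sqrt{\frac{18v}{N}}\,\gamma_2(\Theta,d_M),\label{e_sub}\\
F(\vth)-F(\vt^*)&\le 6\sqrt{\frac{v}{N}}\,\gamma_2(\Theta,d_F)
+\frac{6v}{N}\,\gamma_1(\Theta,d_2).\label{e_mix}
\end{align}
\item The two main theorems of \cite{SI} follow by substitution
(Theorems \ref{t_sub} and~\ref{t_mix}).
\item The bound of \cite{SI} for finite $\Theta$ holds in a slightly stronger
form (Theorem~\ref{t_finite}). For the epsilon net bound we obtain larger
constants than \cite{SI} (Theorem~\ref{t_net}), and we show that the bound is
false with the original ones (Example~\ref{x_net}).
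\end{itemize}

\subsection{Overview}
We begin with tail bounds for a single matrix (Section~\ref{s_conc}), continue
with nets (Section~\ref{s_nets}) and generic chaining (Section~\ref{s_chain}),
and close with a brief discussion (Section~\ref{s_end}). Section~\ref{s_chain}
does not depend on Section~\ref{s_nets}.

\section{Concentration inequalities for the trace estimator}\label{s_conc}
We bound the backward error by a random linear functional
(Section~\ref{s_ass}), and then bound the tails of this functional
(Section~\ref{s_tail}).

\subsection{Assumptions}\label{s_ass}
As in \cite{SI}, the minimizers $\vt^*$ and $\vth$ are assumed to exist. We fix
one $\vt^*$, and the bounds hold for every choice of $\vth$. The sample space is
finite, so measurability is not an issue.

Let $\hol$ be the space of symmetric $m\times m$ matrices with zero diagonal,
let $\oa(\vt)\equiv\ma(\vt)-\diag(\ma(\vt))\in\hol$, and let
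$\|\mb\|_M\equiv\sum_{i,j}|b_{ij}|$. For $\xi\in\{2,F,M\}$ set
\[
\alpha_\xi\equiv\sup_{\vt\in\Theta}\|\oa(\vt)\|_\xi,\qquad
d_\xi(\vt,\vp)\equiv\|\oa(\vt)-\oa(\vp)\|_\xi .
\]
Likewise, $d_p(\vt,\vp)\equiv p(\oa(\vt)-\oa(\vp))$ for any seminorm $p$ on
$\hol$.

The random linear functional
\[
Z(\mb)\equiv\frac1N\sum_{i=1}^N\vo_i^T\mb\vo_i,\qquad \mb\in\hol,
\]
satisfies $\hat F(\vt)-F(\vt)=Z(\oa(\vt))$, because the elements of $\vo_i$ are
$\pm1$. Since $\hat F(\vth)\le\hat F(\vt^*)$,
\begin{equation}\label{e_basic}
0\le F(\vth)-F(\vt^*)\le Z\bigl(\oa(\vt^*)-\oa(\vth)\bigr).
\end{equation}

\subsection{Tail bounds}\label{s_tail}
We write the subgaussian tail and the mixed tail in a common form.

\begin{lemma}\label{l_tail}
Let $(p,q)$ be one of the two pairs
\begin{equation}\label{e_pairs}
\Bigl(\sqrt{\tfrac2N}\,\|\cdot\|_M,\ 0\Bigr),\qquad
\Bigl(\tfrac{2}{\sqrt N}\,\|\cdot\|_F,\ \tfrac2N\,\|\cdot\|_2\Bigr).
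\end{equation}
Then for all $\mb\in\hol$ and $x>0$,
\[
\Prob\bigl[Z(\mb)>\sqrt{x}\,p(\mb)+x\,q(\mb)\bigr]\le e^{-x}.
\]
\end{lemma}

\begin{proof}
We may assume $\mb\ne\bm{0}$.
\begin{enumerate}
\item \textit{First pair.} By Hoeffding's inequality \cite{H}, the average of
$N$ independent, mean zero random variables with values in $[-\mu,\mu]$ exceeds
$\mu\sqrt{2x/N}$ with probability at most $e^{-x}$. Apply this with
$\mu=\|\mb\|_M$.

\item \textit{Second pair.} Let $f\equiv\|\mb\|_F$, $b\equiv\|\mb\|_2$ and
$0<s<1/b$, and let $\lambda_j$ be the eigenvalues of $\mb$. Since $\mb$ has
zero diagonal, $\vo^T\mb\vo$ is affine in each element $\omega_j$. A standard
Gaussian vector $\bm{g}$ satisfies
$\E e^{c\omega_j}=\cosh c\le e^{c^2/2}=\E e^{cg_j}$ for all real $c$. Replacing
the $\omega_j$ by the $g_j$, one at a time, therefore gives
\[
\E e^{\frac s2\vo^T\mb\vo}\le\E e^{\frac s2\bm{g}^T\mb\bm{g}}
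=\prod_{j=1}^m(1-s\lambda_j)^{-1/2}
\le\exp\Bigl(\frac{s^2f^2}{4(1-sb)}\Bigr).
\]
The last step uses $\sum_j\lambda_j=0$ and
$-\ln(1-y)\le y+\frac{y^2}{2(1-|y|)}$ for $|y|<1$. With $r\equiv\sqrt{x/N}$ and
$s\equiv2r/(f+2rb)$, Markov's inequality yields
\[
\Prob\bigl[Z(\mb)>2rf+2r^2b\bigr]
\le\exp\Bigl(-Ns(rf+r^2b)+\frac{Ns^2f^2}{4(1-sb)}\Bigr)
=e^{-Nr^2}=e^{-x}.\qedhere
\]
\end{enumerate}
\end{proof}

\section{Bounds from nets}\label{s_nets}
We treat finite parameter spaces (Section~\ref{s_finite}) and Lipschitz
continuous matrices on compact spaces (Section~\ref{s_inf}). Both rest on the
following consequence of Lemma~\ref{l_tail}. For $t,x>0$ and fixed
$\vp\in\Theta$,
\begin{equation}\label{e_one}
N\ge\frac{8x}{t^2}\min\{\alpha_M^2,\,2\alpha_F^2+t\alpha_2\}
\quad\Longrightarrow\quad
\Prob\bigl[Z(\oa(\vt^*)-\oa(\vp))>t\bigr]\le e^{-x}.
\end{equation}
Indeed, $d_\xi(\vt^*,\vp)\le2\alpha_\xi$, so the two thresholds in
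Lemma~\ref{l_tail} are at most $\alpha_M\sqrt{8x/N}$ and
\[
4\alpha_F\sqrt{\frac xN}+\frac{4\alpha_2x}{N}
\le\frac t2+\frac{4(2\alpha_F^2+t\alpha_2)\,x}{tN}.
\]

\subsection{Finite parameter space}\label{s_finite}
The next theorem contains the one in \cite[Section 4.2]{SI}.

\begin{theorem}\label{t_finite}
Let $\epsilon>0$ and $0<\delta<1$. If
$N\ge8\epsilon^{-2}\min\{\alpha_M^2,\,2\alpha_F^2+\epsilon\alpha_2\}
\ln(|\Theta|/\delta)$,
then $0\le F(\vth)-F(\vt^*)<\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We may assume $|\Theta|\ge2$. For $x\equiv\ln((|\Theta|-1)/\delta)$ the
hypothesis of (\ref{e_one}) holds strictly at $t=\epsilon$, hence for some
$t<\epsilon$. Apply the union bound over $\vp\ne\vt^*$, and then
(\ref{e_basic}).
\end{proof}

\subsection{Infinite parameter space}\label{s_inf}
Assume that $\|\ma(\vt)-\ma(\vp)\|_2\le L_2\|\vt-\vp\|_2$ on $\Theta$. For
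$\epsilon>0$, let $S$ be the smallest cardinality of a net
$\mathcal{C}\subset\Theta$ that contains a point within distance
$\epsilon/(4mL_2)$ of every $\vt\in\Theta$.

\begin{theorem}\label{t_net}
Let $\epsilon>0$ and $0<\delta<1$. If
$N\ge16\epsilon^{-2}\min\{2\alpha_M^2,\,4\alpha_F^2+\epsilon\alpha_2\}
\ln(S/\delta)$,
then $0\le F(\vth)-F(\vt^*)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By (\ref{e_one}) and the union bound, with probability at least $1-\delta$ all
$\vp\in\mathcal{C}$ satisfy $Z(\oa(\vt^*)-\oa(\vp))\le\epsilon/2$. Both $F$ and
$\hat F$ have Lipschitz constant $mL_2$, so the point $\vp\in\mathcal{C}$
closest to $\vth$ satisfies $Z(\oa(\vp)-\oa(\vth))\le\epsilon/2$. Add the two
inequalities and use (\ref{e_basic}).
\end{proof}

In \cite[Section 4.3]{SI} the same conclusion is stated under either of the
conditions
\begin{equation}\label{e_printed}
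N\ge8\epsilon^{-2}\alpha_M^2\ln(S/\delta),\qquad
N\ge16\epsilon^{-2}(2\alpha_F^2+\epsilon\alpha_2)\ln(2S/\delta).
\end{equation}
The example below, which is not needed elsewhere, shows that these do not
suffice.

\begin{example}\label{x_net}
Fix $\epsilon,\delta\in(0,1)$, and set $x\equiv\ln(4/\delta)$,
$m\equiv2^{N+5}$, $a\equiv\sqrt{N/(17x)}$ and
$\mj\equiv\frac12(\bm{e}_1\bm{e}_2^T+\bm{e}_2\bm{e}_1^T)$. For every way of
dividing $\{1,\dots,m\}$ into at most $2^N$ blocks, take the orthogonal
projector that averages over the blocks. These projectors
$\bm{\Pi}_1,\dots,\bm{\Pi}_K$ satisfy $\trace(\bm{\Pi}_j)\le m/32$ and
$\|\bm{\Pi}_j\|_M=m$. Let $\Theta\subset\real^K$ consist of $\bm{0}$, the
canonical vectors $\vt_1,\dots,\vt_K$, and a distant point $\vt^*$, with
\[
\ma(\vt^*)\equiv-\epsilon a\mj,\qquad
\ma(\bm{0})\equiv\epsilon a\mj+\frac{50\,\epsilon}{60m}\mi,\qquad
\ma(\vt_j)\equiv\epsilon a\mj+\frac{\epsilon}{60m}(61\mi-21\bm{\Pi}_j).
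\]
We have $\|11\mi-21\bm{\Pi}_j\|_2\le15$ and
$21\|\bm{\Pi}_i-\bm{\Pi}_j\|_2\le21\le15\sqrt2$. If $\vt^*$ is far enough away,
we can therefore take $L_2=\epsilon/(4m)$, and then $S=2$. Moreover,
$\alpha_2\le\alpha_M\le\epsilon(a+1)$ and $\alpha_F\le\epsilon(a/\sqrt2+1)$. As
$N\to\infty$, the right-hand sides in (\ref{e_printed}) are at most
$(16/17+o(1))N$, so both conditions hold for large $N$.

The minimum of $F$ is $F(\vt^*)=0$, while $F(\vt_j)>\epsilon$ for all $j$.
Grouping the $m$ indices by their sign patterns in $\vo_1,\dots,\vo_N$ gives a
$j$ with $\bm{\Pi}_j\vo_i=\vo_i$ for all $i$. For this $j$,
\[
\hat F(\vt_j)=\epsilon\bigl(aZ(\mj)+\tfrac23\bigr)<\hat F(\bm{0}),
\qquad \hat F(\vt^*)=-\epsilon aZ(\mj).
\]
Thus the backward error exceeds $\epsilon$ whenever $aZ(\mj)<-1/3$. Since
$Z(\mj)$ is an average of $N$ independent signs, the probability of this event
tends to the standard normal tail $\Phi(-\sqrt{17x}/3)$. As $x\to\infty$ this
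tail is $e^{-(17/18+o(1))x}$, so it exceeds $\delta=4e^{-x}$ when $\delta$ is
small.
\end{example}

\section{Bounds from generic chaining}\label{s_chain}
We state the two main theorems of \cite{SI} and reduce them to (\ref{e_sub})
and (\ref{e_mix}) (Sections \ref{s_sub} and~\ref{s_mix}). The supporting result
that proves both inequalities comes afterwards (Section~\ref{s_proof}).

\begin{definition}\label{d_adm}
A sequence $\{\mathcal{T}_k\}_{k\ge0}$ of nonempty subsets of $\Theta$ is
\emph{admissible} if $|\mathcal{T}_0|=1$ and $|\mathcal{T}_k|\le2^{2^k}$. For a
pseudo-metric $d$ on $\Theta$ and $\beta\in\{1,2\}$, the Talagrand functional is
\[
\gamma_\beta(\Theta,d)\equiv\inf_{\{\mathcal{T}_k\}\text{ admissible}}\
\sup_{\vt\in\Theta}\ \sum_{k\ge0}2^{k/\beta}\,d(\vt,\mathcal{T}_k).
\]
\end{definition}

In \cite{SI} the sets must also be increasing. This can only enlarge
$\gamma_\beta$, so our bounds hold under that convention as well.

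\subsection{Subgaussian tails}\label{s_sub}
If $\alpha_M=0$, then the backward error is zero. We exclude this trivial case
from the first assertion below, where it would require a strict inequality.

\begin{theorem}[Section 5.1 in \cite{SI}]\label{t_sub}
For $u\ge2$,
\[
\Prob\Bigl[F(\vth)-F(\vt^*)\ge\sqrt{\tfrac8N}\,u\,
\bigl(2\gamma_2(\Theta,d_M)+\alpha_M\bigr)\Bigr]\le2e^{-u^2/2}.
\]
Moreover, for $\epsilon>0$ and $0<\delta<1$, the sampling amount
\[
N\ge144\,\epsilon^{-2}\ln(2/\delta)\max\{\gamma_2(\Theta,d_M)^2,\alpha_M^2\}
\]
guarantees $0\le F(\vth)-F(\vt^*)\le\epsilon$ with probability at least
$1-\delta$.
\end{theorem}

\begin{proof}
Apply (\ref{e_sub}). For the first assertion take $\delta=2e^{-u^2/2}$. Then
$v=\ln128+u^2/2\le\frac74u^2$, and so $18v\le32u^2$. For the second assertion,
$v\le8\ln(2/\delta)$ gives $18v\le144\ln(2/\delta)$.
\end{proof}

\subsection{Mixed tails}\label{s_mix}
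The second theorem is phrased in \cite{SI} with a functional $\gamma'_\beta$.
Its definition is like that of $\gamma_\beta$, but the sets $\mathcal{T}_k$ are
replaced by nested partitions of $\Theta$ with the same bounds on the
cardinality, and $d(\vt,\mathcal{T}_k)$ is replaced by the diameter of the cell
that contains $\vt$. Taking one point from each cell shows that
$\gamma_\beta\le\gamma'_\beta$. We use nothing else about $\gamma'_\beta$.

\begin{theorem}[Section 5.2 in \cite{SI}]\label{t_mix}
For $u\ge4$, the bound
\[
0\le F(\vth)-F(\vt^*)\le\frac{32u}{N}\gamma_1'(\Theta,d_2)
+\sqrt{\frac{128u}{N}}\,\gamma_2'(\Theta,d_F)
+\frac{8u}{N}\alpha_2+\sqrt{\frac{16u}{N}}\,\alpha_F
\]
holds with probability at least $1-4e^{-u/2}$. Moreover, for $\epsilon>0$ and
$0<\delta\le4e^{-2}$, the sampling amount
\[
N\ge4096\,\epsilon^{-2}\ln(4/\delta)
\max\bigl\{\epsilon\gamma_1'(\Theta,d_2),\ \epsilon\alpha_2,\
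\gamma_2'(\Theta,d_F)^2,\ \alpha_F^2\bigr\}
\]
guarantees $0\le F(\vth)-F(\vt^*)\le\epsilon$ with probability at least
$1-\delta$.
\end{theorem}

\begin{proof}
Apply (\ref{e_mix}). For the first assertion take $\delta=4e^{-u/2}$. Then
$v=\ln64+u/2\le2u$, and the backward error is at most
$\frac{12u}{N}\gamma_1(\Theta,d_2)+\sqrt{72u/N}\,\gamma_2(\Theta,d_F)$. For the
second assertion use $v\le4\ln(4/\delta)$. Already for
\[
N\ge192\,\epsilon^{-2}\ln(4/\delta)
\max\bigl\{\epsilon\gamma_1(\Theta,d_2),\ \gamma_2(\Theta,d_F)^2\bigr\},
\]
the right-hand side of (\ref{e_mix}) is at most
$(6/\sqrt{48}+6/48)\,\epsilon<\epsilon$.
\end{proof}

\subsection{One chain for both tails}\label{s_proof}
The two pairs in (\ref{e_pairs}) turn the following theorem into (\ref{e_sub})
and (\ref{e_mix}), respectively.

\begin{theorem}\label{t_chain}
Let $(p,q)$ be one of the pairs in \textup{(\ref{e_pairs})}, let $0<\delta<1$,
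and let $v\equiv\ln(256/\delta)$. With probability at least $1-\delta$,
\[
F(\vth)-F(\vt^*)\le\sup_{\vt\in\Theta}Z\bigl(\oa(\vt^*)-\oa(\vt)\bigr)
\le3\sqrt{v}\,\gamma_2(\Theta,d_p)+3v\,\gamma_1(\Theta,d_q).
\]
\end{theorem}

\begin{proof}
The first inequality follows from (\ref{e_basic}). Let $\{\mathcal{P}_k\}$ and
$\{\mathcal{Q}_k\}$ be admissible, and set $x_k\equiv2^kv$ and
\[
G\equiv\sup_{\vt\in\Theta}\sum_{k\ge0}
\bigl(\sqrt{x_k}\,d_p(\vt,\mathcal{P}_k)+x_k\,d_q(\vt,\mathcal{Q}_k)\bigr).
\]
The infimum of $G$ over the two sequences is at most
$\sqrt v\,\gamma_2(\Theta,d_p)+v\,\gamma_1(\Theta,d_q)$. Since distribution
functions are right continuous, it suffices to prove the theorem with the bound
$3G$, for finite $G$.

\begin{enumerate}
\item \textit{Choosing the chain.}
Given $\vt\in\Theta$, let $\bm{P}_k\in\oa(\mathcal{P}_k)$ be closest to
$\oa(\vt)$ with respect to $p$, and let $\bm{Q}_k\in\oa(\mathcal{Q}_k)$ be
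closest with respect to $q$. Define the cost of $\mb\in\hol$ at level $k$ by
\[
c_k(\mb)\equiv\sqrt{x_k}\;p(\mb-\bm{P}_k)+x_k\,q(\mb-\bm{Q}_k),
\qquad\text{so that}\qquad\sum_{k\ge0}c_k(\oa(\vt))\le G.
\]
The chain for $\vt$ is
\[
\mb_0\equiv\oa(\vt^*),\qquad
\mb_k\in\operatorname*{arg\,min}_{\mb\in\hol}\ (c_{k-1}+c_k)(\mb),\quad k\ge1.
\]
A minimizer exists because $p$ is a norm and $\hol$ has finite dimension. We
take the same minimizer whenever the function $c_{k-1}+c_k$ is the same. Since
$\mathcal{P}_0$ and $\mathcal{Q}_0$ are singletons, $c_0$ does not depend on
$\vt$, and the case $\vt=\vt^*$ shows that $c_0(\mb_0)\le G$.

\item \textit{Bounding all links.}
As $\vt$ varies, at most $|\mathcal{P}_k||\mathcal{Q}_k|\le4^{2^k}$ different
functions $c_k$ occur. The link $\mb_k-\mb_{k+1}$ is determined by
$c_{k-1},c_k,c_{k+1}$ (by $c_0,c_1$ if $k=0$). Hence it ranges over a
deterministic set of at most $4^{2^{k-1}+2^k+2^{k+1}}=128^{2^k}$ matrices. Apply
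Lemma~\ref{l_tail} with $x=x_k$ to each of them. Outside an event of probability
at most
\[
\sum_{k\ge0}128^{2^k}e^{-x_k}=\sum_{k\ge0}(\delta/2)^{2^k}\le\delta,
\]
we have for all $\vt$ and $k$
\[
Z(\mb_k-\mb_{k+1})\le\sqrt{x_k}\,p(\mb_k-\mb_{k+1})+x_k\,q(\mb_k-\mb_{k+1})
\le c_k(\mb_k)+c_k(\mb_{k+1}),
\]
where the last step is the triangle inequality.

\item \textit{Adding the links.}
Sum over $0\le k<n$, collect the terms that contain $\mb_k$, and use the
minimality of $\mb_k$,
\[
Z(\mb_0-\mb_n)\le c_0(\mb_0)+\sum_{k=1}^n(c_{k-1}+c_k)(\mb_k)
\le G+\sum_{k=1}^n(c_{k-1}+c_k)(\oa(\vt))\le3G.
\]
Minimality also gives
$\sqrt{x_n}\,p(\mb_n-\oa(\vt))\le c_n(\mb_n)+c_n(\oa(\vt))\le2G$. Thus
$\mb_n\to\oa(\vt)$, and since $Z$ is linear,
$Z(\oa(\vt^*)-\oa(\vt))\le3G$ for all $\vt\in\Theta$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Comparison with earlier proofs]
The proof of Theorem~\ref{t_chain} omits the following parts of the earlier
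arguments.
\begin{enumerate}
\item The proofs in \cite{D,HS,SI,T05} construct a nested common refinement and
shift its levels. Here the minimization in step~1 reconciles the two norms. The
nets need not be nested, and the chain need not stay in $\oa(\Theta)$.
\item The passage from $\gamma'_\beta$ back to $\gamma_\beta$ in \cite{D} and
\cite[Section 5.3]{SI} relies on a separate theorem,
$\gamma'_\beta\le C_\beta\gamma_\beta$ \cite[Section 1.3]{T05}. Here the bound
is obtained in terms of $\gamma_\beta$ from the start.
\item The subgaussian tail has its own chaining proof in \cite{SI}. Here it is
the case $q=0$. Then $\mb_k=\bm{P}_k$ for $k\ge1$, which is the classical chain
of nearest net points.
\item The proofs in \cite{SI} bound $|\hat F-F|$ uniformly, which requires a
further estimate at a base point, and they assume separability in order to
reduce to finite $\Theta$. Starting the chain at $\vt^*$ removes the first step,
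together with the terms $\alpha_\xi$. The linearity of $Z$ removes the second.
\end{enumerate}
\end{remark}

\section{Conclusion and discussion}\label{s_end}
Both chaining theorems of Saibaba and Ipsen follow from a tail bound for one
matrix and a union bound along a chain of minimizers. The optimization problem
enters only through (\ref{e_basic}). That inequality remains valid when the same
deterministic regularization term is added to $F$ and $\hat F$, so the bounds
carry over to the regularized problems in \cite{SI}. We have not tried to
optimize the constants $3$ and $256$ in Theorem~\ref{t_chain}, and our argument
does not address the evaluation of the Talagrand functionals for specific
matrices $\ma(\vt)$.

\end{document}
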